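# Critical exponents of a reinforcement learning model with power-law memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-player learning model of Lipowski, Gontarek and Ausloos with its finite memory replaced by a fading one. The players are identical and give a move made $k$ rounds ago a weight of order $k^{-1-\alpha}$, where $0<\alpha<1$. We prove that the model has a continuous absorbing-state phase transition and compute its response and decay exponents at the critical point. For $1/3<\alpha<1$, a stimulus $h$ produces a cooperation probability of order $h^{(1-\alpha)/(1+\alpha)}$, and without a stimulus full cooperation decays as $t^{-\alpha(1-\alpha)/(1+\alpha)}$. For $\alpha\le1/3$ these exponents take the mean-field values $1/2$ and $\alpha/2$. This establishes, for independent bonds, the values predicted for zero-dimensional directed percolation with temporal Lévy flights. The proof uses no small parameter.

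## I. Introduction

Cooperation in an iterated game rests on what the players remember. Tit-for-tat remembers a single move [1], while counting strategies respond to the number of cooperative moves in a longer window [2]. Lipowski, Gontarek and Ausloos [3] noticed that two players of the latter kind undergo an absorbing-state phase transition when the window becomes infinite. Memory then plays the role that usually belongs to the size of the system. They asked whether the universality class of this transition can be modified, having spatial effects in mind, and whether such models could describe the relation between stimulus and response. With a flat window, the transition exists only in a limit that suppresses fluctuations.

Human forgetting is often described by a power law [4]. A model with such a memory is related to directed percolation on a single site with temporal Lévy flights. Its field theory was introduced by Deloubrière and van Wijland [5] and examined, together with simulations, by Barato and Hinrichsen [6,7]. Assuming that the memory term is not renormalized, one predicts that mean-field theory fails for $\alpha>1/3$, although some exponents remain explicit. A further adiabatic argument led to a conjecture for the survival exponent [7]. Its value at $\alpha=1/2$ is $1/6$, which is also conjectured for a class of boundary-induced transitions [6,8].

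Rigorous work on directed percolation gives mean-field exponents above the upper critical dimension [9] and relations between exponents in $1+1$ dimensions [10]. The closest result to ours concerns *undirected* long-range percolation, for which Hutchcroft computed the two-point and volume exponents below the upper critical dimension [11–13]. His arguments use the partition of space into clusters, and directed percolation has no such partition. A site may have many descendants and few ancestors, or the reverse, and time-reversal symmetry alone does not prevent both kinds from dominating side by side.

In the present paper we overcome this difficulty and prove the predicted exponents for two identical players with power-law memory. If the two kinds of sites did dominate, a single bond would occasionally join them. We show that the influence of these rare configurations would grow from scale to scale, until the model became supercritical. As far as we know, the non-mean-field exponents obtained below had not been proved for any version of the process of Ref. [7].

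## II. A reinforcement learning model with fading memory

Two players repeatedly choose to cooperate (C) or to defect (D). Fix $0<\alpha<1$ and weights such that
$$\sum_{k\ge1}w_k=1,\qquad c_1k^{-1-\alpha}\le w_k\le c_2k^{-1-\alpha},\tag{1}$$
with $c_1,c_2>0$. Let $n_t$ be the sum of $w_k$ over those $k$ for which the opponent played C in round $t-k$. Given the past, the players move independently, and each plays C with probability
$$1-ae^{-bn_t},\qquad a=e^{-h}\le1.\tag{2}$$
This is the rule of Ref. [3], where the weights are $w_k=1/l$ for $k\le l$. Both players use the same $a$, $b$ and $w$.

We examine three situations.

* For a stimulus $h>0$, let $\Theta(h)$ be the long-time cooperation probability.
* For $h=0$ and a history of only C's up to round 0, let $p_t$ be the cooperation probability in round $t$.
* For $h=0$ and a history with a single C, played in round 0, let $A$ be the set of all C's ever played. Let $T$ be the round of the last one and $\tau_t$ their mean number in round $t$.

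The symbol $\asymp$ means equality up to positive constant factors.

**Theorem.** *Assume (1). There is $b_c\in[1,\infty)$ such that $\mathbb P(|A|=\infty)>0$ if and only if $b>b_c$. At $b=b_c$ the following holds.*

*(a) If $1/3<\alpha<1$ and $\gamma=(1-\alpha)/(1+\alpha)$, then for $0<h\le1$ and integers $n,t\ge1$,*
$$\Theta(h)\asymp h^{\gamma},\qquad \mathbb P(|A|\ge n)\asymp n^{-\gamma},\qquad p_t=\mathbb P(T\ge t)\asymp t^{-\alpha\gamma},\qquad \tau_t\asymp t^{\alpha-1}.\tag{3}$$

*(b) If $0<\alpha\le1/3$, then $\Theta(h)=h^{1/2+o(1)}$ as $h\to0$, and $p_t=\mathbb P(T\ge t)=t^{-\alpha/2+o(1)}$ as $t\to\infty$.*

The mean-value approximation of Ref. [3] replaces $n_t$ by its mean and gives $\Theta\sim\sqrt{2h}$ at its critical point. Its exponent is therefore correct exactly when $\alpha\le1/3$.

With the player label omitted, the proof applies to a single line of sites. That model is the process of Ref. [7] with a Poisson number of activation attempts.

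Throughout, $s=1/(1+\alpha)$, so that $1/2<s<1$ and $1-s=\alpha s$. Constants $c,C$ may change from line to line.

### A. Percolation representation

A *site* is a pair (round, player). The bond from $(t,i)$ to $(t+k,3-i)$ has *intensity* $bw_k$ and is open with probability $1-e^{-bw_k}$, independently of the others. We write $x\to y$ if $x=y$ or an open path leads from $x$ to $y$. A field of *sources* of intensity $\eta$ makes each site $x$ a source independently with probability $1-e^{-\eta(x)}$. Its *mass* is $\sum_x\eta(x)$. *Sinks* form an independent field of the same kind.

Rule (2) is realized by playing C at the sites reached from a source of intensity $h$ or from a C of the initial history. Thus $A$ is the set of descendants of a site in round 0. The law of the bonds is invariant under translations, exchange of the players and time reversal. Hence
$$\Theta(h)=\mathbb E[1-e^{-h|A|}],\qquad p_t=\mathbb P(T\ge t).$$

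Define $b_c=\sup\{b:\mathbb E|A|<\infty\}$. Counting paths gives $b_c\ge1$, and we check below that $b_c<\infty$. Aizenman and Barsky [14] proved, for homogeneous independent percolation with summable intensities, oriented or not, that
$$\mathbb P(|A|=\infty)>0\ \text{ for } b>b_c,\qquad \Theta(h)\ge c\sqrt h\ \text{ for } b=b_c,\ h\le1.\tag{4}$$

A *block* of length $r$ consists of the sites whose rounds lie in a half-open interval of length $r$. A site is *active* if it is reached from a source in the block. Let $Y$ be the number of active sites, and $X$ the largest number of sites of the block reached from one source. For integer $r$, let $F(r;u,v)$ be the probability that sources of intensity $1/u$ are connected within the block to sinks of intensity $1/v$:
$$F(r;u,v)=\mathbb E[1-e^{-Y/v}]=F(r;v,u).$$

Three facts will be used repeatedly.

1. **Concavity.** Given bonds and sinks, a connection has probability $1-\exp(-\sum_{x\in U}\eta(x))$ for some set $U$. It is therefore concave and subadditive in $\eta$, and multiplying $\eta$ by $\lambda$ multiplies it by at least $\min(1,\lambda)$. The same holds for sinks. For fields symmetric in the players, keeping the sources of only one player costs at most a factor 2 after averaging over bonds and sinks.
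2. **Transfer.** Suppose that $Z$ sites are active in the $\ell$ rounds before round 0. At least half belong to one player. Their bonds act on the other player as sources of intensity at least $cZ(\ell+t)^{-1-\alpha}$ in round $t\ge0$.
3. **Independence.** For integer $n$, $1-F(nr;u,v)\le[1-F(r;u,v)]^n$.

The first lemma is a block argument in the spirit of Newman and Schulman [15].

**Lemma 1.** *For finite $b$ with $1/2\le b\le b_c$, and with $C$ independent of $b$,*
$$F(r;u,v)\le Cr(uv)^{-s}.\tag{5}$$

*Proof.* By continuity we may take $b<b_c$. Choose an integer $n$ with $n^2\ge(26n)^{1+\alpha}$, and then a large $\lambda$. Suppose that
$$F(r;u,v)\ge1/2,\qquad uv\ge\lambda r^{1+\alpha}.\tag{6}$$
By concavity and independence, $F(nr;nu,v)$ and $F(nr;u,nv)$ are at least $1/3$.

Take two adjacent blocks of length $nr$, and let sources of intensity $1/(nu)$ activate $Z$ sites in the first. Then $\mathbb E\min(1,Z/v)\ge1/3$. For large $\lambda$, the intensity transferred to the second block is at least $Z/(uv)$. Therefore $F(2nr;nu,nv)\ge1/18$, and so $F(26nr;nu,nv)\ge1/2$.

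Thus (6) holds for $(26nr,nu,nv)$, and by iteration for arbitrarily large lengths. This contradicts $F\le2r\mathbb E|A|/(uv)$. So (6) never holds. Applying this to the length $r\lceil1/F(r;u,v)\rceil$ gives (5). ∎

When all bonds are open, $F(r;r,r)$ is bounded away from zero, whereas $r^{1-2s}\to0$. Hence $b_c<\infty$. **From now on $b=b_c$.**

Let $A_r$ be the part of $A$ before round $r$, and let $\Theta_r(h)=\mathbb E[1-e^{-h|A_r|}]$.

**Lemma 2.** *For $h>0$ and integer $r\ge1$,*
$$\Theta(h)-\Theta_r(h)\le\frac{C\,\Theta(h)^2}{h\,r^{\alpha}},\qquad \mathbb P(T\ge r)\asymp\Theta(r^{-\alpha}).\tag{7}$$
*The first bound also holds for the model with all bonds above a given length removed.*

*Proof.* Place sinks of intensity $h$. Let $\phi_t(h)$ be the mean number of open bonds from $A_t$ to rounds $\ge t$, counted only when $A_t$ contains no sink. This is a version of the quantity used in Ref. [16], and we average it over $t$ as in Ref. [17].

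List the sites of $A$ in order of time. If the $k$-th lies in round $t'<t$, it contributes at most $Ce^{-hk}(t-t')^{-\alpha}$. Hence
$$\frac1r\sum_{t=1}^r\phi_t(h)\le Cr^{-\alpha}\,\mathbb E\sum_{k=1}^{|A_r|}e^{-hk}\le\frac{C\Theta(h)}{hr^\alpha}.\tag{8}$$
For $t\le r$ we have $\Theta-\Theta_r\le\phi_t\Theta$ and $\mathbb P(T\ge r)\le\Theta+\phi_t$. These give both upper bounds, the second with $h=r^{-\alpha}$.

The bonds from any site of $A_r$ to rounds $\ge r$ have total intensity at least $cr^{-\alpha}$, so $\mathbb P(T\ge r)\ge\Theta_r(cr^{-\alpha})$. Also $\mathbb P(T\ge r)\ge\Theta-\Theta_r$ for every $h$. Adding these and using the concavity of $\Theta$ finishes the proof. ∎

### B. Large bursts of cooperation

For $u>0$ define
$$\chi(u)=u\,\Theta(1/u),\qquad L(u)=\chi(u)^{1/\alpha},\qquad m(u)=\frac{L(u)^{1+\alpha}}u,\qquad N(u)=\frac{m(u)}u.$$
The function $\chi$ increases, $\chi(u)/u$ decreases, and $\chi(1)\ge1-1/e$. Under the stimulus $1/u$, the relevant time scale is $L$, and $m=L\,\Theta(1/u)$ is the mean number of C's of one player in that time. The main task in part (a) is to prove that $N$ is bounded.

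We first show that bursts much larger than $m$ are rare. For real $r\ge1$ and $v>0$, let $G(r,v)$ be the supremum of $\mathbb P(Y\ge v)$ over blocks of length $r$ and source fields of mass at most $vr^{-\alpha}$. In the next lemma $u$ stands for $r^{1+\alpha}/v$.

**Lemma 3.** *Let $0<\varepsilon\le1$, $\kappa\ge2/\varepsilon$ and $0\le u_-<u_+$, and let $W(u)$ be a positive multiple of $u^\varepsilon$. Suppose that $m\le W$ on $(u_-,u_+]$, and that $G(r,v)\le(W(u_-)/v)^\kappa$ whenever $u\le u_-$. Then*
$$G(r,v)\le C_{\varepsilon,\kappa}\,(W(u)/v)^\kappa\qquad\text{whenever } u_-<u\le u_+.$$

*Proof.* The mean $\mathbb EY$ is concave in the source field. Averaging a field of mass at most $vr^{-\alpha}$ over $\lceil r\rceil$ translates gives intensity at most $1/u$. Therefore
$$\mathbb EY\le Cr\,\Theta(1/u)=Cv\,\chi(u)r^{-\alpha}=Cv\,(m(u)/v)^{1-s}.\tag{9}$$
We claim that for integers $K\ge k\ge1$,
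$$G(r,v)\le CkK\,G(r/K,v/k)+C_{k,K}\,(m(u)/v)^{k(1-s)},\tag{10}$$
with the first term omitted when $r<K$.

If $r<K$, then $G=0$ unless $v\le2K$. In that case $u\ge1/(2K)$ and $m(u)/v=(L(u)/r)^{1+\alpha}\ge c_K$, so (10) holds.

If $r\ge K$, put $\rho=r/K$ and cut the block along a uniformly shifted grid of spacing $\rho$. Given the earlier pieces, each piece receives a field made of its own sources and of the bonds from earlier active sites. Call the piece *tame* if this field has mass at most $C_1v\rho^{-\alpha}$, where $C_1$ is a large integer.

A site at distance $d$ before the next cut sends intensity at most $Cd^{-\alpha}$ across it. The average of this over the shift is $C\rho^{-\alpha}$. Apply Markov's inequality to the sum over the first $\lceil v\rceil-1$ active sites. On $\{Y\ge v\}$ it shows that, for at least half of the shifts, all pieces up to the one containing the $\lceil v\rceil$-th active site are tame. So, at the cost of a factor 2, it suffices to bound the probability that the tame pieces contain at least $v$ active sites.

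Split the field of each tame piece into $C_1k$ equal fields and add them one at a time. Newly activated sites are reached along paths that avoid the sites already active, and these paths use unexplored bonds only. Each increment is thus conditionally dominated by the variable $Y$ of a block of length $\rho$ with mass at most $(v/k)\rho^{-\alpha}$.

There are at most $C_1k(K+1)$ increments. The probability that one of them reaches $v/k$ gives the first term of (10). Otherwise the increments, divided by $v/k$ and truncated at 1, must sum to at least $k$. By (9) and the monotonicity of $\chi$, their conditional means sum to at most $\mu=C_{k,K}(m(u)/v)^{1-s}$. The Chernoff bound $(e\mu/k)^k$ gives the second term.

Now take $k\ge\kappa/(1-s)$, and $K$ so large that $CkK(k^2K^{-\varepsilon})^\kappa\le1/2$. We may assume that $x=W(u)/v\le1$. Passing to $(r/K,v/k)$ decreases $u$ and multiplies $x$ by at most $k^2K^{-\varepsilon}$. If the new $u$ is at most $u_-$, the hypothesis gives $G(r/K,v/k)\le(kx)^\kappa$. The lemma follows from (10) by induction on $\lfloor\log_Kr\rfloor$. ∎

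Call $u\ge1$ *$\Delta$-regular* if
$$G(r,v)\le(\Delta\,m(u)/v)^4\qquad\text{whenever } r^{1+\alpha}/v\le u.$$
For such $u$, consider a block of length $\Lambda L\ge1$ with sources of intensity at most $2/u$. The bound applies to it for all $v\ge8\Lambda^{1+\alpha}m$, so
$$\mathbb EY^3\le C_{\Delta,\Lambda}\,m^3.\tag{11}$$
Put $r(u)=2\lceil C_0L(u)\rceil$ with a large constant $C_0$. By (7), a block of length $r(u)$ with sources of intensity $1/u$ has $\mathbb EY\ge cm$. Together with (11), this gives
$$F(r(u);u,m(u))\ge c_\Delta.\tag{12}$$

### C. Beyond the mean-value approximation

The mean-value approximation predicts $\chi(u)\asymp\sqrt u$. We show that faster growth, even over one doubling, requires single sources that cause a positive fraction of all the activity. Obtaining a contradiction from mean-field behaviour at a given scale is an idea of Hutchcroft [13], who implements it through moment equations.

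**Lemma 4.** *For $\theta>1/2$ and $\Delta<\infty$ there are $\Lambda,c_*>0$ with the following property. Suppose that $u$ is $\Delta$-regular, $L(u)\ge\Lambda$ and $\chi(u)\ge2^\theta\chi(u/2)$. Then, in a block of length $\lceil\Lambda L\rceil$ with sources of intensity $2/u$,*
$$\mathbb P(X\ge c_*m)\ge c_*.$$

*Proof.* Put $h=1/u$ and $\Theta=\Theta(h)$. The hypothesis gives $\Theta(2h)\le\beta\Theta$ for a constant $\beta\in(1,\sqrt2)$. Fix $\beta'\in(\beta,\sqrt2)$. The constants $\mu,K,\varepsilon,\Lambda_1,\lambda,\Lambda,c_*$ below are chosen in this order.

Call a bond *long* if its length exceeds $\ell=L/K$, and *short* otherwise. We take $\Lambda\ge K$, so that $\ell\ge1$. Let $J$ be the total intensity of the long bonds entering a site. Then $J\Theta\asymp K^\alpha h$. Let $S$ and $S_R$ be the functions $\Theta$ and $\Theta_R$ of the model with short bonds only. Put $\bar y=h+J\Theta$ and $\zeta=h/\bar y$.

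*Step 1: a dichotomy.* Condition on the set $\mathcal B$ of ancestors of a given site along short bonds. If the site is reached from a source, then either $\mathcal B$ contains a source, or a long open bond enters $\mathcal B$ from a site reached while avoiding $\mathcal B$. Each outside site is so reached with conditional probability at most $\Theta$. Jensen's inequality gives $\Theta\le S(\bar y)$.

The function $\psi(y)=JS(y)/y-1$ is convex, and the last inequality says that $\psi(\bar y)\ge-\zeta$. For a small $\mu=\mu(\beta')>0$, at least one of the following must then hold:
$$\text{(I)}\ \ \psi(\mu\bar y)\ge\mu\zeta,\qquad\qquad\text{(II)}\ \ \psi(\beta'\bar y)\ge-(2/\beta'-\mu)\zeta.$$
Otherwise convexity would bound $\psi(\bar y)/\zeta$ from above by a quantity that tends to $-2/\beta'^2<-1$ as $\mu\to0$.

In case (I) set $(h',y_*)=(h/\lambda,\mu\bar y)$ with $\lambda\ge2/\mu$. In case (II) set $(h',y_*)=(2h,\beta'\bar y)$. In both cases
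$$h'+JS(y_*)\ge(1+\mu\zeta)\,y_*.\tag{13}$$
Fix a positive constant $\varepsilon\le\mu\zeta/10$, and let $R=\lceil\Lambda_1L\rceil$. Since $S(y_*)/y_*\le L^\alpha/\mu$, Lemma 2 gives $S_R(y_*)\ge(1-\varepsilon)S(y_*)$ for large $\Lambda_1$. We may also assume that the long bonds of length at most $R$ have total intensity $J_R\ge(1-\varepsilon)J$.

*Step 2: iteration.* Place sources of intensity $h'$ in all rounds, and define sets $\xi_k$ starting from $\xi_0=\emptyset$. A *seed* at stage $k$ is a source, or the head of an open long bond of length at most $R$ with its tail in $\xi_k$. The set $\xi_{k+1}$ consists of the sites reached from these seeds by short paths advancing fewer than $R$ rounds. Let $\rho_k$ be the density of $\xi_k$, and put $y_k=h'+J_R\rho_k$.

Choose a constant $k_*\le C\log\lambda$ with $(1+\varepsilon)^{k_*}h'\ge y_*$, and choose $\Lambda$ with $\Lambda L\ge(2k_*+1)R$. Suppose that the conclusion of the lemma fails. By (11) and Hölder's inequality,
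$$\mathbb E[XY]\le c_*m\,\mathbb EY+\mathbb E[Y^2;X\ge c_*m]\le Cc_*^{1/3}m^2.$$
For $x\in\xi_k$, select by a fixed rule a path from a source that witnesses this. If $z\in\xi_k$ is not a descendant of that source, then the events $x\in\xi_k$ and $z\in\xi_k$ occur disjointly. By the BK inequality [18], disjoint occurrence has probability at most $\rho_k^2$. So for $k\le k_*$ and coefficients $a_x\in[0,1]$ supported in a block of length $R$,
$$\operatorname{Var}\sum_{x\in\xi_k}a_x\le\mathbb E[XY]\le Cc_*^{1/3}m^2.\tag{14}$$

Given the past, a site $z$ becomes a seed with an intensity whose mean is $y_k$. Call $z$ *good* if this intensity is at least $(1-\varepsilon)y_k$. Each long bond contributes at most $CK^{1+\alpha}h/m$, and $y_k\ge h/\lambda$. By (14), $z$ is good with probability at least $1-\varepsilon$ when $c_*$ is small.

Examine the sites in order of time. At a good site, thin the seed so that a *mark* remains with conditional probability exactly $1-e^{-(1-\varepsilon)y_k}$. At any other site, place a mark with this probability using a fresh coin. The marks are independent of each other and of the short bonds. Moreover, the marks and short bonds from $z$ onward are independent of whether $z$ is good.

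Now fix a site $x$, and consider its last marked ancestor along short paths advancing fewer than $R$ rounds. The event that this ancestor is $z$ depends only on the marks and short bonds from $z$ onward. If $z$ is also good, then $x\in\xi_{k+1}$. Summing over $z$ gives
$$\rho_{k+1}\ge(1-\varepsilon)\,S_R\big((1-\varepsilon)y_k\big).$$
By the concavity of $S_R$ and (13),
$$y_{k+1}\ge(1-\varepsilon)^4(1+\mu\zeta)\min(y_k,y_*)\ge(1+\varepsilon)\min(y_k,y_*).$$
Hence $y_{k_*}\ge y_*$.

*Step 3: contradiction.* In case (II), $\rho_{k_*}\le\Theta(2h)\le\beta\Theta$. Then $2h\ge(\beta'-\beta)J\Theta$, which is false for large $K$.

In case (I), $\rho_{k_*}\ge\mu\Theta$. By (14), a block of length $R$ contains at least $\mu m$ sites of $\xi_{k_*}$ with probability at least $1/2$. Thus
$$F\big((2k_*+1)R;\lambda u,m\big)\ge(1-e^{-\mu})/2.$$
Lemma 1 bounds the left side by $C\lambda^{-s}\log\lambda$, with $C$ independent of $\lambda$. This is a contradiction for large $\lambda$. ∎

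### D. Growth of rare configurations

Let $Q(\ell,v;r,v')$ be the probability that, within rounds $0\le t<r$, sources of intensity $v(\ell+t)^{-1-\alpha}$ are connected to sinks of intensity $1/v'$. It measures the chance that $v$ sites lying within $\ell$ rounds have about $v'$ descendants. By concavity, changing $\ell$ by a bounded factor changes $Q$ by a bounded factor.

Suppose that $u$ is $\Delta$-regular, $v\le m(u)$ and $1\le\ell^{1+\alpha}\le C'uv$. Then
$$Q\big(\ell,v;r(u),m(u)\big)\ge c_{\Delta,C'}\,(v/m(u))^s.\tag{15}$$
To see this, put $\rho=\lceil(uv)^s\rceil$. By (12), subadditivity and translation invariance, sources of intensity $1/u$ in the first $\rho$ rounds give a connection with probability at least $c\rho/r(u)$. In these rounds the field defining $Q$ has intensity at least $c/u$, and (15) follows.

For a block of integer length $\ell$, let $f$ be the probability, given its bonds, of a connection between sources and sinks both of intensity $1/v$. Thus $\mathbb Ef=F(\ell;v,v)$. We say that $(\ell,v)$ has *weight $\pi$ and frequency $\varphi$* if some event $E$ satisfies
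$$\mathbb E[f;E]\ge\pi,\qquad\mathbb P(E)\le\varphi.$$
The event may depend on the bonds of the block and on an independent coin.

**Lemma 5.** *(a) If $F(\ell;v,v)\ge2\pi$, then $(\ell,v)$ has weight $\pi$ and frequency*
$$C\log^2(2/\pi)\,\big(\pi v^2/\ell^{1+\alpha}\big)^{-s}.$$
*(b) If $(\ell,v)$ has weight $\pi$ and frequency $\varphi$, and $Q(\ell,v;r,v')\ge q\ge0$, then for every integer $K\ge1$,*
$$F(K\ell+2r;v',v')\ge K\pi\,(cq^2-K\varphi).$$

*Proof.* (a) Take $E=\{f\ge\pi\}$, so that $\mathbb E[f;E]\ge\pi$. Let $y$ run over the powers of 2 in $(\pi/4,1]$, and let $\nu\le C\log(2/\pi)$ be their number. We have
$$\min(1,Y/v)\le\frac\pi2+2\sum_yy\,\mathbf 1\{Y\ge yv\}.$$
For each bond configuration in $E$, some $y$ therefore gives $\{Y\ge yv\}$ conditional probability at least $\pi/(4\nu y)$. Superposing $\lceil4\nu y/\pi\rceil$ independent source fields raises this to at least $1/2$. Hence
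$$\mathbb P(E)\le4\sum_yF\Big(\ell;\frac{\pi v}{8\nu y},yv\Big),$$
and Lemma 1 gives the claim.

(b) Take consecutive blocks $I_1,\dots,I_K$ of length $\ell$, with independent copies $E_k$ of $E$. The *flanks* of $I_k$ are the $r$ rounds before it and the $r$ rounds after it. Place sources and sinks of intensity $1/v'$ everywhere.

The active sites of the left flank provide one player in $I_k$ with sources of intensity at least $Z^-=c\sum_x(\ell+t_x)^{-1-\alpha}$. Here $x$ runs over these sites and $t_x\ge0$ counts rounds backward from the end of the flank. Time reversal gives $\mathbb E\min(1,vZ^-)\ge cq$. Breaking ties by a coin makes the receiving player uniform given $Z^-$. The right flank provides sinks of intensity at least $Z^+$ in the same way.

Thin these two fields to the intensities $\min(Z^\pm,1/v)$. Let $E_k'$ be the event that $E_k$ occurs and the thinned fields are connected inside $I_k$. The block and its two flanks are independent, so concavity gives $\mathbb P(E_k')\ge cq^2\,\mathbb E[f;E]$.

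Given the bonds inside all the blocks $I_j$, the event $E_k'$ has probability at most $f\mathbf 1_{E_k}$, with $f$ evaluated in $I_k$. Thus $\mathbb P(E_k'\cap E_j')\le\varphi\,\mathbb E[f;E]$ for $j\ne k$. Each $E_k'$ implies the required connection, and Bonferroni's inequality completes the proof. ∎

Write $u_j=2^j$ for $j\ge0$, and $\chi_j,m_j,N_j,r_j$ for the corresponding values. We have
$$\tfrac12\le m_{j+1}/m_j\le2^{1/\alpha},\qquad r_j\asymp(m_ju_j)^s.$$
For $0<\varepsilon\le1/2$ put
$$\bar N_j=\max_{0\le i\le j}2^{-(1-\varepsilon)(j-i)}N_i.$$
Call $j$ a *record* if $\bar N_j=N_j$, that is, if $m_i\le2^{-\varepsilon(j-i)}m_j$ for all $i\le j$. The next lemma is the core of the proof.

**Lemma 6.** *There are $\varepsilon\in(0,1/2]$ and $H<\infty$ such that, for every $\theta>1/2$ and all sufficiently large real $n$, no record $j_0\ge1$ satisfies*
$$\chi_{j_0}\ge2^\theta\chi_{j_0-1},\qquad N_{j_0}\le2^{n+1/\alpha},\qquad\bar N_j\ge2^n\ \text{ for } j_0\le j\le j_0+Hn.\tag{16}$$

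*Proof.* Suppose that (16) holds. Constants may depend on $\varepsilon$ and $\theta$ unless stated otherwise, but never on $n$ or $j_0$. We shall find $\sigma\in(0,1]$ independent of $\varepsilon$ and $\theta$, and then take $\varepsilon=\alpha\sigma/60$ and $H=7/(\alpha\sigma)$.

*Step 1: regular scales.* For $u\le1$ we have $m(u)\le u$. Lemma 3 with $u_-=0$ therefore shows that $u_j$ is $\Delta_\varepsilon$-regular at every record, for some $\Delta_\varepsilon\ge1$. Call $j>j_0$ *strong* if
$$m_j\ge2^{(j-i)/2}m_i\quad(j_0\le i\le j),\qquad m_j\ge\Delta_\varepsilon2^{(j-j_0)/2}m_{j_0}.$$
A strong index is a record. Apply Lemma 3 with exponent $1/2$, $\kappa=4$, $u_-=u_{j_0}$ and $W(u)=4m_j(u/u_j)^{1/2}$. It shows that $u_j$ is then regular with a constant *independent of $\varepsilon$*.

At a record $j\in[j_0,j_0+Hn]$ we have $m_j\ge c2^{j-j_0}m_{j_0}$. Consider the running maximum of $2^{-(j-j_0)/2}m_j$, started from $\Delta_\varepsilon m_{j_0}$. It increases only at strong indices, each time by a factor of at most $2^{1/\alpha}$. So $(j_0,j]$ contains at least $\alpha(j-j_0)/2-C$ strong indices.

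*Step 2: improving (15) by a power.* Fix a record $i\ge j_0$. For records $k\ge i$ put
$$a_k=(m_k/m_i)^s\,Q(r_i,m_i;2r_k,m_k).$$
By (15), $a_k\ge c$. Divide the indices above $j_0$ into windows of $B$ consecutive indices. Let $k_1<\dots<k_\nu$ be strong indices above $i$ in one window, and let $k\ge k_\nu+C_2B$ be a record. With $C_2$ independent of $\varepsilon$ and $B$, we have
$$2r_{k_\nu}\le r_k,\qquad m_{k_\nu}u_{k_\nu}\le m_{k_1}u_k.$$

Let $Z$ be the number of sites activated in the first $2r_{k_\nu}$ rounds by the source field defining $a_k$. By transfer and (15), the next $r_k$ rounds yield a connection with conditional probability at least
$$c\,\max_l\ \min(1,Z/m_{k_l})\,(m_{k_l}/m_k)^s.$$
Since $m_{k_{l+1}}\ge\sqrt2\,m_{k_l}$, these terms first increase and then decrease geometrically. Their maximum is thus comparable to their sum. Taking expectations gives
$$a_k\ge c_3\,(a_{k_1}+\dots+a_{k_\nu}).\tag{17}$$
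For strong $k$, the constant $c_3$ is independent of $\varepsilon$ and $B$. Use this value to set $\nu=\lceil2/c_3\rceil$ and $B=\lceil4\nu/\alpha\rceil$.

Call a window *full* if it contains at least $\nu$ strong indices, and let $g_j$ be the number of full windows inside $(j_0,j]$. By Step 1, $g_j\ge\alpha(j-j_0)/(4B)-C$ at records $j\le j_0+Hn$.

By (17), the least value of $a_k$ over the strong indices of a full window at least doubles on passing to a full window $C_2B$ or more indices later. Follow such windows from $i$ toward a record $j$, and apply (17) once more to reach $j$. This gives
$$Q(r_i,m_i;2r_j,m_j)\ge c\,\frac{\Gamma_j}{\Gamma_i}\Big(\frac{m_i}{m_j}\Big)^s,\qquad\Gamma_j=2^{c_4g_j},\qquad\Gamma_j^2\ge c\,2^{\sigma(j-j_0)}\tag{18}$$
for records $j_0\le i\le j\le j_0+Hn$. The positive constants $c_4$ and $\sigma$ do not depend on $\varepsilon$ or $\theta$.

*Step 3: a rare configuration.* Put
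$$\pi_j=\Gamma_j^2\,2^{-(1-s)n}N_j^{-s}.$$
We shall prove, along a sequence of records, that
$$F(\ell_j;m_j,m_j)\ge c\,\pi_j\quad\text{for some integer }\ell_j\asymp r_j.\tag{19}$$

Write $u,m,L$ for the values at $j_0$. Lemma 4 applies because $L^{1+\alpha}\ge2^n$. In its block, let $U$ be the set of sites with at least $c_*m$ descendants. The lemma says that $\mathbb E[1-e^{-2|U|/u}]\ge c_*$, so $|U|\ge cu$ with probability at least $c$. By time reversal the same holds for the set $V$ of sites with at least $c_*m$ ancestors within the preceding block.

The two blocks are independent. With probability at least $c$, therefore, $V$ contains $cu$ sites of player 1 and $U$ contains $cu$ sites of player 2. A bond from $V$ to $U$ is then open with probability at least $cu^2/L^{1+\alpha}\ge c2^{-n}$.

When such a bond is open, each of $c_*m$ sites is connected to each of $c_*m$ others, so $f\ge c$ for the double block with $v=m$. After thinning this event by a coin, the double block has weight $c2^{-n}$ and frequency $2^{-n}$. In particular, (19) holds at $j_0$.

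*Step 4: passing to larger scales.* Suppose that (19) holds at a record $i$ with $d=i-j_0\le2n/\sigma$. We have $N_i\le2^{n+(d+1)/\alpha}$, and $\bar N$ falls by a factor $2^{1-\varepsilon}$ per index until the next record $i^+$. Hence (16) implies
$$i^+-j_0\le3(d+1)/\alpha\le Hn,\qquad m_{i^+}/m_i\le C2^{\varepsilon(i^+-i)}\le C2^{\sigma d/20}.\tag{20}$$

A *short move* to a record $j$ applies Lemma 5(b) with $\ell=\ell_i$, $v=m_i$, $v'=m_j$, $r=2r_j$, $K=\lceil r_j/\ell_i\rceil$, and $q$ given by (18). Then
$$K\pi_iq^2\asymp\pi_j,\qquad K/q^2\le C2^{3(j-i)/\alpha}.$$
So the move proves (19) at $j$ provided that $2^{3(j-i)/\alpha}\varphi\to0$ as $n\to\infty$.

The first move goes to the last record $j\le j_0+\alpha n/4$. It is allowed because $\varphi=2^{-n}$. By (20), from then on $d\ge\alpha^2n/13$.

At a later record $i$ we have $\pi_iN_i\ge c2^{\sigma d}$ and $\log(1/\pi_i)\le Cn$. Lemma 5(a) gives weight $c\pi_i$ and frequency $Cn^22^{-\sigma d/2}$. If $(i,i+\alpha\sigma d/12]$ contains a record, we can thus make a short move to the last one.

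Otherwise we make a *long move* to $j=i^+$. Put $\ell=\lceil(m_iu_j)^s\rceil$, which exceeds $\ell_i$ for large $n$, and put $\pi'=\pi_i\ell/r_i$. By (19), Lemma 1 and (20),
$$\pi'\le C(u_j/m_i)^s\le C2^{-0.9sn}.$$
Independence of consecutive blocks therefore gives $F(\ell;m_i,m_i)\ge c\pi'$. Moreover,
$$\pi'm_i^2/\ell^{1+\alpha}\asymp\Gamma_i^2\,\big(2^{-n}N_j\,m_i/m_j\big)^{1-s}\ge c2^{0.95\sigma d}.$$
By Lemma 5(a), $(\ell,m_i)$ has weight $c\pi'$ and frequency $Cn^22^{-0.47\sigma d}$.

Apply Lemma 5(b) with $v'=m_j$, $r=r_j$, $K=\lceil r_j/\ell\rceil$, and $q=c(m_i/m_j)^s$ from (15). Now $K/q^2\le C2^{0.15\sigma d}$, so the frequency term is negligible. No strong index lies strictly between $i$ and $j$, so $\Gamma_j\asymp\Gamma_i$ and $K\pi'q^2\asymp\pi_j$. This proves (19) at $j$.

After the first move, any two consecutive moves multiply $d$ by at least $1+\alpha\sigma/12$. A number of moves bounded independently of $n$ thus leads to a record with $j-j_0>2n/\sigma$. The constants in (19) therefore remain independent of $n$. At this record, (18) and (19) give
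$$F(\ell_j;m_j,m_j)\ge c\,2^nN_j^{-s}.$$
Lemma 1 bounds the left side by $CN_j^{-s}$, a contradiction for large $n$. ∎

### E. Critical exponents

*Upper bound for $\alpha>1/3$.* Put $\theta=2\alpha s=1-\gamma$. This exceeds $1/2$ exactly when $\alpha>1/3$. Suppose that $N_j$ is unbounded. For large $n$, choose $k$ with $\bar N_k\ge2^{n+(Hn+1)/\alpha}$, and let $j_0-1$ be the last index before $k$ with $\bar N<2^n$.

Then $j_0$ is a record and $N_{j_0}>N_{j_0-1}$, which means $\chi_{j_0}>2^\theta\chi_{j_0-1}$. Since $\bar N_{j+1}\le2^{1/\alpha}\bar N_j$, all of (16) holds. This contradicts Lemma 6. Hence
$$m(u)\le Cu,\qquad\chi(u)\le Cu^{1-\gamma}\qquad(u>0).\tag{21}$$

*Lower bound for $\alpha>1/3$.* Let $M=r^{(1+\alpha)/2}$, and take a block of length $2r$ with sources of intensity $1/M$. Lemma 3 with $W(u)=Cu$ and $\kappa=2$ gives $\mathbb P(Y\ge v)\le C(M/v)^4$ for $v\ge8M$.

For such $v$, let $U$ be the set of sites with at least $v$ descendants in the block. A source in $U$ forces $Y\ge v$, so
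$$\mathbb E\min(1,|U|/M)\le C(M/v)^4.$$
Given the bonds, each site of $U$ reaches a sink of intensity $1/M$ with probability at least $1/2$. Time reversal and Jensen's inequality then give $\mathbb E|U|^3\le8\,\mathbb EY^3\le CM^3$. Splitting according to whether $|U|\le M$ and using Hölder's inequality, we obtain
$$2r\,\mathbb P(|A_r|\ge v)\le\mathbb E|U|\le CM(M/v)^{8/3}.$$
Since $M^2/r=r^\alpha$, it follows for $\lambda\ge8$ that
$$\mathbb E|A_r|\le2\chi(\lambda M)+C\lambda^{-5/3}r^\alpha.\tag{22}$$
In particular, $\mathbb E|A_r|\le Cr^\alpha$ by (21).

On the other hand, $\phi_t(0)\ge1$ for every $t$, as in Ref. [16]. Indeed, $\mathbb E|A_r|\le\mathbb E|A_t|+\phi_t(0)\,\mathbb E|A_r|$. If $\phi_t(0)<1$, continuity in $b$ would make $\mathbb E|A|$ finite slightly above $b_c$.

The first inequality of (8), with $h=0$, now gives $\mathbb E|A_r|\ge cr^\alpha$. Taking $\lambda$ large in (22), we conclude that $\chi(u)\asymp u^{1-\gamma}$ for $u\ge1$. This is the statement $\Theta(h)\asymp h^\gamma$.

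*Survival and volume.* Lemma 2 gives $\mathbb P(T\ge t)\asymp t^{-\alpha\gamma}$. The estimate $\mathbb P(|A|\ge n)\asymp n^{-\gamma}$ follows, with a large fixed $\lambda$, from
$$\mathbb P(|A|\ge n)\le2\Theta(1/n),\qquad\chi(\lambda n)\le2\chi(n)+\lambda n\,\mathbb P(|A|\ge n).$$

*The two-point function.* We follow the method of Ref. [12]. Since $\tau_t>0$ for all $t$, we may take $t$ large. For every integer $k\in(t/3,2t/3]$,
$$\tau_t\le\sum_{0\le t_1<k\le t_2\le t}\tau_{t_1}\,bw_{t_2-t_1}\,\tau_{t-t_2}.$$
Average over $k$, noting that a bond of length $d$ is counted at most $d$ times. Separate the bonds shorter than $\eta t$, where $\eta\le1/12$, and use $\sum_{t'\le t}\tau_{t'}\le Ct^\alpha$. This gives
$$\tau_t\le C_\eta t^{\alpha-1}+C\eta^{1-\alpha}\max_{t/4\le t'<t}\tau_{t'}.$$
For small $\eta$, induction yields $\tau_t\le Ct^{\alpha-1}$.

For the lower bound, put $r=\lfloor t/2\rfloor$ and $u=cM$ with $c$ small. By (7) and (21), $\Theta_r(1/u)\ge cM^{-\gamma}$. The ancestors of a site of round $t$ within the last $r$ rounds form an independent reflected copy $A_r'$ of $A_r$. Joining the two sets by one bond, and summing over the two sites of round $t$, gives
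$$\tau_t\ge c\,\mathbb E\min\big(1,|A_r||A_r'|/M^2\big)\ge c\,\Theta_r(1/u)^2\ge ct^{\alpha-1}.$$
This completes part (a).

*The case $\alpha\le1/3$.* Put $\nu=(1-3\alpha)/(2\alpha)\ge0$. By (4), $N_j\ge c2^{\nu j}$. Suppose that, for some $\eta>0$, $N_k\ge2^{(\nu+3\eta)k}$ for arbitrarily large $k$. Fix a small $\eta'\in(0,\eta)$. Let $j_0-1$ be the last $j\le k$ with $\bar N_j<2^{(\nu+\eta')j+\eta'k}$, and put $n=(\nu+\eta')j_0+\eta'k$.

Then $j_0$ is a record, and the first two conditions of (16) hold with $\theta=1/2+\alpha s\eta'$. Also $\bar N_j\ge2^n$ on $[j_0,k]$, and $k-j_0\ge\alpha\eta k-1$.

If $\nu=0$, then $n\le2\eta'k$, so $j_0+Hn\le k$ for small $\eta'$ and large $k$. If $\nu>0$, take $2\eta'<\nu\alpha\eta$. Then $N_j\ge c2^{\nu k}\ge2^n$ for all $j>k$ when $k$ is large. In both cases (16) holds, contrary to Lemma 6.

Thus $N_j=2^{\nu j+o(j)}$, which means $\Theta(h)=h^{1/2+o(1)}$. Lemma 2 gives the rest of part (b).

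Finally, for every $\alpha\in(0,1)$ we have $\mathbb P(|A|=\infty)=\lim_{h\to0}\Theta(h)=0$ at $b_c$. Together with (4) and monotonicity in $b$, this proves the Theorem. ∎

## III. Prisoner's Dilemma

Take the usual payoffs: 3 for mutual cooperation, 1 for mutual defection, and 5 and 0 when only one player defects. If each player cooperates with probability $p$, the mean payoff is $1+3p-\mathbb P(\text{both play C})$. It lies between $1+2p$ and $1+3p$.

Consider two critical players who start from full cooperation and receive no stimulus. By the Theorem, their payoff exceeds that of mutual defection by $t^{-\delta+o(1)}$, where
$$\delta=\begin{cases}\alpha/2,&0<\alpha\le1/3,\\[2pt] \alpha(1-\alpha)/(1+\alpha),&1/3<\alpha<1.\end{cases}\tag{23}$$
This is the exponent conjectured in Ref. [7]. The simulations reported there used a single line of sites and a geometric number of activation attempts. They agree with (23):

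| $\alpha$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| Eq. (23) | 0.100 | 0.171 | 0.167 | 0.150 | 0.089 |
| Simulations [7] | 0.09(1) | 0.165(10) | 0.165(3) | 0.148(5) | 0.085(5) |

The exponent is not monotone in $\alpha$. Among pairs tuned to their own critical points, cooperation is lost fastest at $\alpha=\sqrt2-1$, where $\delta=3-2\sqrt2$. Both slower and faster forgetting preserve it for longer.

## IV. Conclusions

Two identical players with power-law memory have an absorbing-state phase transition whose exponents depend on how they forget. The response exponent has its mean-field value for $\alpha\le1/3$ and varies continuously for $1/3<\alpha<1$. Memory alone can therefore change the universality class, without any spatial structure. At the critical point the response to a stimulus is a power law, as in models of excitable networks [19], and its exponent takes every value in $(0,1/2]$ as $\alpha$ varies.

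We have not determined the off-critical exponents or possible logarithmic corrections at $\alpha=1/3$. The proof uses independent bonds and exact time-reversal symmetry. It does not cover the geometric variant simulated in Ref. [7] or the particle systems of Refs. [6,8], although they are expected to share these exponents. It would also be interesting to treat players with different memories, and the spatial tournament proposed in Ref. [3].
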